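\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\title{A Short Proof of the Regret Bound\\ for Online Function Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the function placement algorithm of Huang, Combes, Araldo, Castel-Taleb and Jouaber, and give a short proof of its regret and feasibility guarantees, constants included. The proof takes the expectation of one deterministic inequality, and the only tail bound it uses is Chernoff's for a fixed number of samples. It needs no good event, no maximal inequality and no peeling. For $N$ nodes, $M$ classes and $T$ time slots, it also improves the regret bound from $O(NM\sqrt{T\ln T})$ to $O((M+\sqrt{NM})\sqrt{T\ln T})$.
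\end{abstract}

\section{Introduction}

A serverless platform receives a stream of functions and must choose a node to run each of them. Nodes differ in cost and have limited capacity, and neither the costs nor the demands are known in advance. Huang et al.~\cite{huang} treat this as a bandit problem. In each time slot, their algorithm solves a linear program whose coefficients are Kullback--Leibler (KL) confidence bounds. Their main theorem states that the regret is $O(NM\sqrt{T\ln T})$ and that the capacities are respected with high probability.

Their proof splits on the event that every confidence bound is both valid and accurate. The hard part is the validity of the cost bounds. At time $t$ the number of cost samples is random, and a union bound over its $t$ possible values, each with failure probability up to $1/t$, gives nothing. They therefore invoke a self-normalized inequality~\cite{klucb}, which rests on a supermartingale and a peeling argument.

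\paragraph*{Our Contribution}
We show that this step can be removed, along with the event itself, by charging each failure only for its size. When an interval built from $n$ samples misses the mean, it misses by $O(n^{-1/2})$ on average. The plain sum over $n$ then gives $t^{-1}\sum_{n<t}n^{-1/2}=O(t^{-1/2})$, which is small enough. The same estimate handles the costs, the arrival rates, the resources and feasibility, and yields a smaller regret bound than that of~\cite{huang}.

Section~\ref{sec:related} credits the ideas we use. Sections~\ref{sec:model} and~\ref{sec:algo} recall the model and the algorithm. The theorem and its proof are in Section~\ref{sec:analysis}, and closing remarks in Section~\ref{sec:conclusion}.

\section{Related Work}\label{sec:related}

The only earlier analysis of this algorithm that we know of is~\cite{huang}. It controls three families of two-sided events using the inequalities of Pinsker, Hoeffding, and Garivier and Capp\'e. The last is applied with failure probability $1/t$, although \cite[Theorem~10]{klucb} gives $e\lceil\ln^2t\rceil/t$ at the threshold in question. That analysis also omits the error in the arrival rates when it compares true and optimistic costs. Our proof shows that the announced constants hold nonetheless.

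The ingredients below are known in other settings. The closest in method is~\cite{switch}, which analyzes unconstrained bandits by integrating the tail of the error of an index and summing over sample sizes. We borrow that device. Inequality~\eqref{eq:three}, a refinement of Pinsker's, is in \cite[Chapter~10]{book}. Mixing the optimal policy with a safe action appears in~\cite{pacchiano}, and it replaces the coordinatewise truncation of~\cite{huang}. Summing interval lengths over the uses of an action is standard and is also done in~\cite{huang}. What we add is the observation that these tools suffice for the placement algorithm.

\section{Model and objectives}\label{sec:model}

\subsection{Model}

There are $N$ nodes, $M$ classes of functions and $K$ resources. In slot $t$, a function of class $j(t)$ arrives and the learner sends it to a node $i(t)$. At node $i$, class $j$ would cost $C_{i,j}(t)\in[0,1]$ and require an amount $A_{i,j,k}(t)\ge0$ of resource $k$. The capacities $\beta_{i,k}>0$ are known. The learner observes $C_{i(t),j(t)}(t)$, and $A_{i,j(t),k}(t)$ for all $i,k$.

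The triples $(j(t),A(t),C(t))$ are i.i.d., and $j(t)$ is independent of $(A(t),C(t))$. The unknown parameters are
\begin{gather*}
\lambda_j=\P(j(t)=j),\qquad c_{i,j}=\E\,C_{i,j}(t),\\
\kappa_{i,j,k}=\lambda_j\,\E A_{i,j,k}(t)/\beta_{i,k}.
\end{gather*}
Class $M$ stands for an empty slot and has no cost or demand. Node $N$ stands for rejection: it charges $1$ per function and has infinite capacity, so $\kappa_{N,j,k}=0$.

\subsection{Assumptions}

We assume that $A_{i,j(t),k}(t)\le B\beta_{i,k}$ for a known $B\ge1$. The algorithm as printed in~\cite{huang} is the case $B=1$. Indeed, it passes averages of the ratios $A/\beta$ to the Bernoulli divergence, starting with a single ratio at $t=2$, so it is defined only if these ratios lie in $[0,1]$. We allow any $B$, through the usual rescaling, because capacities bind only when $B>1$ and the proof is the same. Section~\ref{sec:range} shows that a bound on the range is necessary.

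\subsection{Optimal static policy}

A policy is a matrix $p\in[0,1]^{N\times M}$ with $\sum_ip_{i,j}=1$ for all $j$. Its cost and its loads are
\[
f(p,c,\lambda)=\sum_{i,j}p_{i,j}\lambda_jc_{i,j},\quad
g_{i,k}(p,\kappa)=\sum_jp_{i,j}\kappa_{i,j,k}.
\]
We use these multilinear formulas for arbitrary real arguments. A policy is \emph{feasible} if $\max_{i,k}g_{i,k}(p,\kappa)\le1$. The policy $p^0$ that sends everything to node $N$ has zero loads, so it is feasible. Let $p^\star$ be a feasible policy of least cost.

\subsection{Regret minimization}

The learner uses a policy $\hat p(t)$ computed from the slots before $t$. The aim is to keep $\hat p(t)$ feasible and to minimize
\[
R(T)=\sum_{t=1}^T\E\,f(\hat p(t)-p^\star,c,\lambda).
\]

\section{The algorithm}\label{sec:algo}

Let $D(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$, with the usual boundary conventions, and define the interval
\[
J(x,r)=\{y\in[0,1]:D(x,y)\le r\}.
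\]
In slot $t$, the base algorithm of~\cite{huang} does the following.
\begin{enumerate}
\item Count the number $n_{i,j}$ of earlier slots in which the pair $(i,j)$ was used.
\item Let $\hat c_{i,j}$ be the average cost in those slots. Let $\hat\lambda_j$ and $\hat\kappa_{i,j,k}$ be the averages over $s<t$ of $\mathbf 1\{j(s)=j\}$ and of $\mathbf 1\{j(s)=j\}A_{i,j,k}(s)/\beta_{i,k}$.
\item Form the intervals
\begin{align*}
[\lambda_j^-,\lambda_j^+]&=J\big(\hat\lambda_j,(\ln t)/t\big),\\
[c_{i,j}^-,c_{i,j}^+]&=J\big(\hat c_{i,j},(\ln t)/n_{i,j}\big),\\
[\kappa_{i,j,k}^-,\kappa_{i,j,k}^+]&=B\cdot J\big(\hat\kappa_{i,j,k}/B,(\ln t)/t\big).
\end{align*}
\item Choose a policy $\hat p$ minimizing $f(p,c^-,\lambda^-)$ subject to $\max_{i,k}g_{i,k}(p,\kappa^+)\le1$.
\item Send the arriving function to node $i$ with probability $\hat p_{i,j(t)}$, using fresh randomness.
\end{enumerate}
In the cases left unspecified in~\cite{huang}, we take $c^-_{i,j}=0$ if $n_{i,j}=0$, and $\hat p=p^0$ if $t=1$ or if Step~4 has no solution. We display the dependence on $t$ only where needed.

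\section{Algorithm Analysis}\label{sec:analysis}

\subsection{Theoretical Performance Guarantees}

\begin{theorem}\label{th:main}
For all $T\ge1$ and $t\ge1$,
\begin{align}
&R(T)\le(4BM+2\sqrt{NM})\sqrt{2T\ln T}\notag\\
&\hspace{4.5em}+2BNMK(1+\ln T),\label{eq:regret}\\
&\P(\hat p(t)\text{ is feasible})\ge1-\frac{3NMK}{2t}.\label{eq:feasible}
\end{align}
\end{theorem}

For $B=1$ this gives \cite[Theorem~1]{huang}, which asserts that
\begin{gather}
R(T)\le NM\big[2(\sqrt2+1)\sqrt{T\ln T}+6K(1+\ln T)\big],\label{eq:old1}\\
\P(\hat p(t)\text{ is feasible})\ge1-6NMK(\ln T)/T.\label{eq:old2}
\end{gather}
If $N=1$, the only policy is $p^0$ and all four claims are trivial, so we assume $N\ge2$ from now on. Then $4M\le2NM$ and $\sqrt{2NM}\le NM$, so \eqref{eq:regret} implies~\eqref{eq:old1}.

The slot $t$ in~\eqref{eq:old2} is not quantified in~\cite{huang}. For any $B$ and $T\ge2$, \eqref{eq:feasible} implies~\eqref{eq:old2} at $t=T$, and in fact whenever $t\ge T/(4\ln T)$. For $B=1$, \eqref{eq:old2} holds at every other slot too, since $\sum_j\kappa_{i,j,k}\le1$ then makes every policy feasible.

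\subsection{Proof of Theorem~\ref{th:main}}

Write $x_+=\max(x,0)$. Let $\bar X$ be the average of $n$ i.i.d.\ variables in $[0,1]$ with mean $\mu$. We use the Chernoff bound (\cite[Theorem~1]{hoeffding}, see also \cite[Chapter~10]{book}) in the form
\begin{equation}\label{eq:chernoff}
\P\big(\bar X\ge\mu,\ D(\bar X,\mu)\ge a\big)\le e^{-na},\qquad a\ge0.
\end{equation}

\begin{lemma}\label{lem:miss}
Let $r>0$ and $[L,U]=J(\bar X,r)$. Both $L$ and $U$ are within $\sqrt{r/2}$ of $\bar X$. Each of the two \emph{misses} $Z=(L-\mu)_+$ and $Z=(\mu-U)_+$ satisfies
\[
\P(Z>0)\le e^{-nr},\qquad \E Z\le\frac{2e^{-nr}}{3\sqrt n}.
\]
\end{lemma}

\begin{proof}
By the symmetry $x\mapsto1-x$, it suffices to treat $L$. For $0\le z\le y\le x\le1$, the bound $u(1-u)\le1/4$ gives
\begin{align}
D(x,z)&=D(x,y)+\int_z^y\frac{x-u}{u(1-u)}\,du\notag\\
&\ge D(x,y)+2(y-z)^2.\label{eq:three}
\end{align}
Taking $x=y=\bar X$ and $z=L$ proves the first claim. If $L>\mu+s$ with $s\ge0$, then $\bar X>\mu+s$ and $D(\bar X,\mu+s)>r$, so $D(\bar X,\mu)\ge r+2s^2$ by~\eqref{eq:three}. Hence $\P(Z>s)\le e^{-nr}e^{-2ns^2}$ by~\eqref{eq:chernoff}. Set $s=0$ for the probability. For the mean, integrate over $s\ge0$ and use $\sqrt{\pi/8}<2/3$.
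\end{proof}

The next inequality holds on every outcome, whether or not the intervals contain the true parameters.

\begin{lemma}\label{lem:slot}
Let $\delta=\max_{i,k}\sum_j(\kappa^+_{i,j,k}-\kappa_{i,j,k})_+$. In every slot $t\ge2$,
\begin{align}
f(\hat p-p^\star,c,\lambda)&\le\delta+\|\lambda-\lambda^-\|_1\notag\\
&\quad+f(p^\star,c^--c,\lambda)+f(\hat p,c-c^-,\lambda).\label{eq:slot}
\end{align}
\end{lemma}

\begin{proof}
The objective $h(p)=f(p,c^-,\lambda^-)$ lies in $[0,1]$ for every policy, since $\sum_j\lambda^-_j\le\sum_j\hat\lambda_j=1$. We claim that $h(\hat p)-h(p^\star)\le\delta$. This is clear if $\delta\ge1$. Otherwise the policy $q=(1-\delta)p^\star+\delta p^0$ is allowed in Step~4, because
\[
g_{i,k}(q,\kappa^+)\le g_{i,k}(q,\kappa)+\delta\le(1-\delta)+\delta=1,
\]
and so $h(\hat p)\le h(q)\le h(p^\star)+\delta$.

In $h(\hat p)-h(p^\star)$, each $\lambda^-_j$ has a coefficient in $[-1,1]$. Therefore $f(\hat p-p^\star,c^-,\lambda)\le\delta+\|\lambda-\lambda^-\|_1$. Add $f(\hat p-p^\star,c-c^-,\lambda)$ to both sides.
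\end{proof}

We now take expectations in~\eqref{eq:slot} and sum over $t$. In slot~$1$ we have $c^-=0$, so the last term alone bounds the regret there. Put $S=\sqrt{2T\ln T}$. We use the bounds $\sum_{n=1}^mn^{-1/2}\le2\sqrt m$ and $\sum_{t=2}^T1/t\le\ln T$.

\smallskip\noindent\emph{Resources and arrivals.}
For $t\ge2$, apply Lemma~\ref{lem:miss} to $\hat\lambda_j$ and $\hat\kappa_{i,j,k}/B$, with $n=t-1$ and $r=(\ln t)/t$. Here $e^{-nr}=t^{1/t}/t\le3/(2t)$. So each miss is nonzero with probability at most $3/(2t)$ and has mean at most $1/t$. Since $\hat p$ is feasible whenever $\kappa\le\kappa^+$ entrywise, a union bound proves~\eqref{eq:feasible}; the case $t=1$ is trivial.

Let $w=\sqrt{(\ln t)/(2t)}$. As $\lambda$ and $\hat\lambda$ both sum to $1$,
\begin{align*}
\delta&\le2BMw+\sum_{i,j,k}(\kappa^-_{i,j,k}-\kappa_{i,j,k})_+,\\
\|\lambda-\lambda^-\|_1&=\sum_j(\hat\lambda_j-\lambda^-_j)+2\sum_j(\lambda^-_j-\lambda_j)_+.
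\end{align*}
The means are at most $2BMw+BNMK/t$ and $Mw+2M/t$. Over $2\le t\le T$, the first two terms of~\eqref{eq:slot} thus contribute at most
\begin{equation}\label{eq:one}
3BMS+2BNMK\ln T.
\end{equation}

\smallskip\noindent\emph{Costs under $p^\star$.}
Fix a pair $(i,j)$. The costs of a slot are independent of the past and of the pair used in that slot. Hence the successive costs observed for $(i,j)$, continued with fresh copies after slot $T$, are i.i.d.\ with mean $c_{i,j}$. Let $\bar X_n$ be the average of the first $n$, and let $[L_n(t),U_n(t)]=J(\bar X_n,(\ln t)/n)$. Since $c^-_{i,j}(t)$ is one of $0,L_1(t),\dots,L_{t-1}(t)$, Lemma~\ref{lem:miss} gives
\begin{align*}
\E\big(c^-_{i,j}(t)-c_{i,j}\big)_+&\le\sum_{n=1}^{t-1}\E\big(L_n(t)-c_{i,j}\big)_+\\
&\le\sum_{n=1}^{t-1}\frac2{3t\sqrt n}\le\sqrt{\frac2t}.
\end{align*}
The weights $p^\star_{i,j}\lambda_j$ are deterministic and sum to $1$. By Cauchy--Schwarz, the third term of~\eqref{eq:slot} contributes at most
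\begin{equation}\label{eq:two}
\sum_{t=2}^T\sqrt{2/t}\le\Big(T\sum_{t=2}^T2/t\Big)^{1/2}\le S.
\end{equation}

\smallskip\noindent\emph{Costs under $\hat p$.}
Given the past, the pair $(i,j)$ is used with probability $\hat p_{i,j}\lambda_j$. So the last term of~\eqref{eq:slot} has the same mean as the error $c_{i,j}-c^-_{i,j}(t)$ at the pair actually used. For a fixed pair, this error is at most $1$ at the first use. After $n\ge1$ earlier uses it is
\begin{align*}
c_{i,j}-L_n(t)&\le c_{i,j}-L_n(T)\\
&\le\sqrt{2(\ln T)/n}+\big(c_{i,j}-U_n(T)\big)_+.
\end{align*}
Each $n<T$ occurs at most once, and by Lemma~\ref{lem:miss} each of these misses has mean at most $1/T$. If the pair is used $m_{i,j}$ times up to slot $T$, its expected total error is therefore at most $2+2\,\E\sqrt{2m_{i,j}\ln T}$. Since $\sum_{i,j}m_{i,j}=T$, Cauchy--Schwarz bounds the sum over all pairs by
\begin{equation}\label{eq:last}
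2NM+2\sqrt{NM}\,S.
\end{equation}

Adding \eqref{eq:one}, \eqref{eq:two} and~\eqref{eq:last} proves~\eqref{eq:regret}.\hfill$\square$

\subsection{Necessity of a bounded range}\label{sec:range}

The following example is not part of the proof. It shows that, with no bound on $A/\beta$, no algorithm that ignores the horizon can satisfy both~\eqref{eq:old1} and the case $t=T$ of~\eqref{eq:old2}, even if all $\kappa_{i,j,k}\le1$.

Fix $T$ and take $(N,M,K)=(2,3,1)$, $\lambda=(\frac12,\frac12,0)$ and $\beta_{1,1}=1/(4T)$, with zero costs at node~$1$. In a first instance, the demands of classes $1$ and $2$ at node~$1$ are Bernoulli with mean $1/(2T)$, and all other demands are zero. Feasibility then means $p_{1,1}+p_{1,2}\le1$. By~\eqref{eq:old2} with horizon $t$, the policy $\hat p(t)$ satisfies this with probability at least $1-36(\ln t)/t$.

In a second instance all demands are zero. The two runs can be coupled to agree up to slot $T$ with probability at least $1/2$. In the second instance the optimal cost is $0$, while any policy with $p_{1,1}+p_{1,2}\le1$ costs at least $1/2$. Its regret is thus at least
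\[
\frac12\sum_{t=2}^T\Big(\frac12-\frac{36\ln t}t\Big)\ge\frac{T-1}4-18\ln^2T,
\]
which contradicts~\eqref{eq:old1} for large $T$.

\section{Conclusion}\label{sec:conclusion}

The guarantees of~\cite{huang} follow from a deterministic bound on the regret of one slot and from the expected distance by which a KL interval misses its target. The cost intervals never need to be valid simultaneously for all sample sizes. Like the original proof, ours concerns the base algorithm. It would be interesting to treat the accelerated variant of~\cite{huang}, which updates its policy only at geometrically spaced times.

\end{document}
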